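# TEMPORAL COARSENING OF STATIONARY HISTORIES: EXACT SURROGATE LOSS, NP-HARDNESS, AND A SHARP THRESHOLD UNDER SMALL-SET EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-aware temporal coarsening replaces $H$ lags by $K$ contiguous averages chosen to minimize a task-weighted risk $J$. We study its worst-case approximability when the history covariance has condition number at most $\kappa>1$. The dynamic program that ignores the covariance is within a factor $\kappa$ of optimal. A recently proposed method minimizes a block-additive surrogate and then refines under $J$. We show that its worst-case ratio is exactly $\kappa^2$, even for stationary histories and scalar tasks. Under the Small-Set Expansion Hypothesis, every constant factor below $\kappa$ is NP-hard, even for stationary histories with spectral density in $[1,\kappa]$; this result uses tasks with many outputs. Without that hypothesis, a factor $1+c(\kappa-1)$, with $c>0$ absolute, is NP-hard for the excess error of one-step forecasting. That result concerns autoregressions of unrestricted order with spectral density in $[1,\kappa]$. Both reductions encode constraints in a bounded spectral density with a loss that does not grow with the instance.

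## 1 INTRODUCTION

A forecaster that reads only $K$ contiguous averages of its last $H$ observations must decide where the boundaries go. Anonymous (2027) scores a partition by the risk $J(\mathcal P;\Sigma,M)$, which depends on the history covariance $\Sigma$ and a task geometry $M$. For diagonal $\Sigma$, dynamic programming finds the best partition (Fisher, 1958; Bellman, 1961). For correlated histories, their method, TATC, minimizes a surrogate that drops covariances between bands and then descends on $J$. They measure the resulting approximation and optimization gaps on benchmarks, and report knowing no tractable exact optimizer. We ask how large the gaps can be, and how far any efficient method can close them.

Existing lower bounds for related selection problems let the reduction choose the matrix (Natarajan, 1995; Foster et al., 2015; Lin et al., 2026). A stationary history offers much less freedom, because its covariance is Toeplitz. One can place an $n$-vertex graph at lags with distinct differences, in the spirit of Codenotti et al. (1998). But the normalized edge weights then add up to $n$ at frequency zero. Keeping the spectrum bounded shrinks the gap to $1+O(1/n)$. This leaves open whether well-conditioned stationary histories admit an approximation scheme (see Appendix B).

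They do not, unless P = NP. Fix $\kappa>1$ and consider stationary histories with spectral density in $[1,\kappa]$. Ignoring $\Sigma$ gives a $\kappa$-approximation by an elementary comparison. Against this baseline we prove three results.

1. *Approximation.* TATC has worst-case ratio exactly $\kappa^2$, refinement included. On a scalar task, its risk can be almost $\kappa^2$ times the baseline's (Theorem 1).
2. *Optimization.* Under the Small-Set Expansion Hypothesis, ratio $\kappa-\varepsilon$ is NP-hard for every $\varepsilon>0$ when the task may have many outputs (Theorem 2).
3. *Forecasting.* With no such hypothesis, ratio $1+c(\kappa-1)$ is NP-hard when the task is to predict the next value of an autoregression of unrestricted order (Theorem 3). Here $J$ is the excess over the full-history forecast error.

Throughout, $H$ and $K$ are part of the input, and $\Sigma$ and $M$ are known exactly.

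## 2 PROBLEM FORMULATION: COARSENING AT A BOUNDED CONDITION NUMBER

Let $q\in\mathbb R^H$ be a centered history with covariance $\Sigma\succ0$. The task signal is $Cq$, where $C\in\mathbb R^{S\times H}$ and $M=C^\top C$. The task is *scalar* if $S=1$. A partition $\mathcal P$ divides the lags into $K$ nonempty intervals, called bands, and $P_{\mathcal P}q$ lists the band means. The exact risk and its optimum are

$$J(\mathcal P)=\min_{G\in\mathbb R^{S\times K}}\mathbb E\|Cq-GP_{\mathcal P}q\|^2,\qquad J^\star=\min_{\mathcal P}J(\mathcal P).\tag{1}$$

Two block-additive objectives can be minimized by dynamic programming. The *isotropic risk* $J_0$ is equation 1 with $\Sigma$ replaced by $I$. Its minimizer $\mathcal P_{\rm iso}$ is the task_only arm of Anonymous (2027). The *surrogate* $\widetilde J$ sums, over the bands, the one-band risk obtained by restricting $\Sigma$ and $C$ to that band.

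TATC starts at a minimizer $\mathcal P_0$ of $\widetilde J$. It repeatedly moves one boundary by one lag, keeping bands nonempty, while this strictly lowers $J$. We call its output $\widehat{\mathcal P}$.

Ratios do not depend on the scale of $\Sigma$, so we write the conditioning assumption as $I\preceq\Sigma\preceq\kappa I$. A history is *stationary with density $f$* if $\Sigma_{st}=\int f(\theta)e^{\mathrm i(s-t)\theta}$, where $f$ is even and $\int$ denotes the average over $[-\pi,\pi]$. The condition $1\le f\le\kappa$ implies $I\preceq\Sigma\preceq\kappa I$ at every history length.

## 3 WORST-CASE LOSS OF THE TRACTABLE OBJECTIVES

**Proposition 1 (Baseline guarantees).** *If $I\preceq\Sigma\preceq\kappa I$, then $J(\mathcal P_{\rm iso})\le\kappa J^\star$ and $J(\widehat{\mathcal P})\le\kappa^2J^\star$.*

The surrogate uses more information than $J_0$, yet its guarantee is weaker. That weaker guarantee cannot be improved.

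**Theorem 1 (Exact worst-case ratio of TATC).** *For every $\kappa>1$ and $\varepsilon>0$ there are a stationary history with $1\le f\le\kappa$, a scalar task, and a budget such that*

$$J(\widehat{\mathcal P})\ge(\kappa^2-\varepsilon)\,J(\mathcal P_{\rm iso})\quad\text{and}\quad J^\star>0.$$

*This holds for all ways of breaking ties and choosing improving moves.*

The example has two kinds of band. A residual of the first kind has most of its spectrum where $f=1$, but a periodic train of them concentrates where $f=\kappa$. The second kind behaves in the opposite way. The surrogate prices bands one at a time, so it errs by a factor $\kappa$ on each kind, in opposite directions (Appendix A.2).

## 4 LIMITS ON POLYNOMIAL-TIME SEARCH

### 4.1 The threshold for stationary histories

**Small-Set Expansion Hypothesis** (Raghavendra & Steurer, 2010; see also Raghavendra et al., 2012). *For every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph on $n$ vertices, with random-walk matrix $W$ and integer $k=\delta n$, distinguish between:*

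- *YES: some set $V_0$ of $k$ vertices has $\mathbf 1_{V_0}^\top W\mathbf 1_{V_0}\ge(1-\eta)k$;*
- *NO: every set $V_0$ of $k$ vertices has $\mathbf 1_{V_0}^\top W\mathbf 1_{V_0}\le\eta k$.*

**Theorem 2 (Condition-number threshold).** *Assume this hypothesis. For every rational $\kappa>1$ and $0<\varepsilon\le\kappa-1$, it is NP-hard to approximate $J^\star$ within a factor $\kappa-\varepsilon$ for stationary histories with $1\le f\le\kappa$. The number of outputs $S$ is part of the input.*

Proposition 1 attains the factor $\kappa$ for all covariances in this conditioning range. Under the hypothesis and P ≠ NP, neither knowing the covariance nor assuming stationarity improves the worst-case ratio.

The reduction has three steps (Appendices A.3–A.4). We color an abelian group by the vertices so that every short walk appears along many arithmetic progressions. Averaging along a progression is a convolution. Next, we give each progression its own set of frequencies, so that all these convolutions combine into one of norm at most one. Finally, we transfer the result to the integers.

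*Remark 1.* The same threshold holds for scalar tasks if stationarity is dropped. In the stationary case, the task can be taken to be linear forecasting of the process itself at a list of leads. Both variants are proved at the end of Appendix A.4.

### 4.2 One-step forecasting

Let $x_t=\sum_{i=1}^HC_ix_{t-i}+e_t$ be a stable autoregression with innovation variance $\sigma^2$, and put $q_i=x_{-i}$. The best linear forecast of $x_0$ from the band means has mean squared error $\sigma^2+J(\mathcal P)$. The task and the covariance can no longer be chosen separately, since the same coefficients determine both.

**Theorem 3 (NP-hardness for one-step forecasting).** *There is an absolute constant $c>0$ such that, for every rational $\kappa>1$, it is NP-hard to approximate $J^\star$ within a factor $1+c(\kappa-1)$ for one-step forecasting of stable autoregressions with $1\le f\le\kappa$. The order and the rational coefficients are part of the input.*

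Thus, if P ≠ NP, the smallest guarantee on $J/J^\star-1$ achievable in polynomial time lies between $c(\kappa-1)$ and $\kappa-1$. This holds for $\kappa$ near one as well as for large $\kappa$.

## 5 DISCUSSION

The results separate an avoidable loss from an unavoidable one. Refining both $\mathcal P_0$ and $\mathcal P_{\rm iso}$ under $J$, and keeping the better result, lowers TATC's worst-case ratio from $\kappa^2$ to at most $\kappa$. Under the hypothesis of Theorem 2, any further constant improvement is NP-hard.

The statements have several limits. They concern worst cases and do not predict performance on the benchmarks of Anonymous (2027). The hard instances have growing memory, so they say nothing about autoregressions of fixed order. In Theorem 3, $J^\star$ is very small relative to $\sigma^2$, and we claim no constant-factor hardness for the total error $\sigma^2+J$. Our constant $c$ is small. We do not determine the exact threshold for instances that are both stationary and scalar.

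## 6 CONCLUSION

For stationary histories with density in $[1,\kappa]$, surrogate minimization with local refinement has worst-case ratio $\kappa^2$, while ignoring the covariance achieves $\kappa$. Assuming P ≠ NP, the excess $\kappa-1$ is optimal up to an absolute constant, already for one-step forecasting. Assuming also the Small-Set Expansion Hypothesis, it is exactly optimal for tasks with many outputs.

## A PROOFS

Norms are Euclidean, summed over all positions and components. The symbol $\mathbb E$ on a finite set denotes the uniform average. Kernels and polynomials are stored as dense coefficient lists.

### A.1 Formulation

For a finitely supported, possibly vector-valued sequence $U$, put $\widehat U(\theta)=\sum_tU_te^{\mathrm it\theta}$ and $E_f(U)=\int f\|\widehat U\|^2$.

**Lemma 1 (Residual bounds).** *We have*

$$J(\mathcal P)=\min_A\operatorname{tr}\big((C-A)\Sigma(C-A)^\top\big),$$

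*where $A$ ranges over matrices whose columns are constant on each band. In particular, adding boundaries never increases $J$. If $U$ is $C$ with its band means subtracted, then $J_0=\|U\|^2$. For a stationary history and $U\ne0$,*

$$\frac{\|U\|^4}{E_{1/f}(U)}\le J(\mathcal P)\le E_f(U).\tag{2}$$

*Proof.* The matrices $GP_{\mathcal P}$ are exactly the band-constant ones. Choosing the band means of $C$ is optimal for $\Sigma=I$ and gives the upper bound. For every band-constant $A$, Parseval and Cauchy–Schwarz give

$$\|U\|^2=\langle U,C-A\rangle\le E_{1/f}(U)^{1/2}E_f(C-A)^{1/2}.\qquad\square$$

*Proof of Proposition 1.* All principal submatrices of $\Sigma$ lie between $I$ and $\kappa I$. By Lemma 1, both $J$ and $\widetilde J$ therefore lie between $J_0$ and $\kappa J_0$. For an optimal $\mathcal P^\star$,

$$J(\mathcal P_{\rm iso})\le\kappa J_0(\mathcal P_{\rm iso})\le\kappa J_0(\mathcal P^\star)\le\kappa J^\star,$$

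$$J(\widehat{\mathcal P})\le J(\mathcal P_0)\le\kappa\widetilde J(\mathcal P_0)\le\kappa\widetilde J(\mathcal P^\star)\le\kappa^2J^\star.\qquad\square$$

### A.2 What the surrogate can lose

*Proof of Theorem 1.* **(1) The density.** Choose $\gamma>0$ so small that $\kappa_1=\kappa/(1+3\kappa\gamma)^2$ exceeds $1$. Consider the unit vectors

$$u=(1,-1)/\sqrt2,\qquad v=(\mathbf 1_a,-\mathbf 1_a)/\sqrt{2a}.$$

Choose a symmetric interval $O$ about zero with $\int\mathbf 1_O|\hat u|^2\le\gamma$. Since $|\hat v|^2\le2/(a\sin^2(\theta/2))$, a large $a$ gives $\int\mathbf 1_{O^c}|\hat v|^2\le\gamma$.

Put $\Lambda=2a+2$. Let $O_0$ and $O_1$ be the sets where $\Lambda\theta$ is within $\beta$ of an even and an odd multiple of $\pi$, respectively. Choose $\beta>0$ so that they are disjoint and their union carries at most $\gamma$ of the mass of each of $|\hat u|^2$ and $|\hat v|^2$. Set $f=\kappa$ on $(O\cup O_0)\setminus O_1$, and $f=1$ elsewhere. Then

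$$E_f(u)\le1+2\kappa\gamma,\qquad E_{1/f}(v)\le1/\kappa+2\gamma.\tag{3}$$

**(2) The task.** Take $H=m\Lambda$ and $K=3m$. Divide each period into a short cell of length $2$ and a long cell of length $2a$. On each short cell put $\sqrt{\kappa_1}\,u$, and on the $i$th long cell put $(-1)^iv$. Obtain $C$ by adding $\Theta$ times the cell index.

Partitions that contain all cell boundaries have $J,\widetilde J\le\kappa(\kappa+1)m$. All others have $J_0\ge(\Theta-2\sqrt\kappa)^2/2$ once $\Theta>2\sqrt\kappa$. For large $\Theta$, both dynamic programs and every refinement step therefore keep all cell boundaries. Only $m$ further boundaries are available, so at least $m$ cells remain unsplit.

**(3) The selected partitions.** Halving a cell makes its additive cost zero. By stationarity, all unsplit short cells have the same surrogate cost. By equations 2 and 3, this is at most $\kappa_1(1+2\kappa\gamma)$. An unsplit long cell costs at least $\kappa/(1+2\kappa\gamma)$, which is strictly more. Hence $\mathcal P_0$ spends one boundary in each long cell. Unit moves cannot carry these past the cell boundaries, so $\widehat{\mathcal P}$ leaves every short cell unsplit.

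Under $J_0$, the two costs are $\kappa_1$ and $1$. Hence $\mathcal P_{\rm iso}$ splits every short cell.

**(4) Their risks.** Splitting the long cells of $\widehat{\mathcal P}$ into singletons does not increase $J$. The remaining residual $U$ has $\|U\|^2=\kappa_1m$ and

$$|\widehat U|^2=\kappa_1|\hat u|^2\,\frac{\sin^2(m\Lambda\theta/2)}{\sin^2(\Lambda\theta/2)}.$$

Outside $O_0$ this is bounded independently of $m$. Thus $E_{1/f}(U)\le\kappa_1m/\kappa+O(1)$, and $J(\widehat{\mathcal P})\ge\kappa\kappa_1m-O(1)$.

The residual of $\mathcal P_{\rm iso}$ is the alternating train of copies of $v$. Its transform is bounded outside $O_1$, so $J(\mathcal P_{\rm iso})\le m+O(1)$. Also $J^\star\ge\min J_0=m>0$. Let $m\to\infty$ and then $\gamma\to0$. □

### A.3 Encoding constraints in a bounded spectrum

A *filter* on an abelian group is a symmetric, translation-invariant operator $T$ with a finitely supported rational kernel and $0\preceq T\preceq I$. Write $T[u]=\langle u,Tu\rangle$, with $T$ acting on each component of $u$. Then $T[\cdot]^{1/2}$ is a seminorm bounded by $\|\cdot\|$. On $\mathbb Z$, the symbol $\widehat T$ is a cosine polynomial with values in $[0,1]$.

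**Lines.** Let $\mathbb F$ be a field of prime order $N>2p$, let $Y$ be a finite vector space over $\mathbb F$, and put $X=\mathbb F\times Y^p$. For $y,s\in Y^p$, define the *line*

$$\ell(j)=\big(j,\ (y_i+(j-i)s_i)_{i=1}^p\big),\qquad j=1,\dots,p.\tag{4}$$

This is an arithmetic progression with step $(1,s)$. Its $j$th point $(j,x)$ lies in *layer* $j$ and has $x_j=y_j$. Any sequence $y$ can therefore be read along a progression. For $b\le p$, the moving average

$$T_{\ell,b}[u]=\Big\|\frac1b\sum_{i=0}^{b-1}u\big(\cdot+i(1,s)\big)\Big\|^2$$

defines a filter. There is no wrap-around because $N>2p$, so for $u$ supported on $\ell$,

$$T_{\ell,b}[u]=\sum_{j,j'}\psi_{j-j'}\,u(\ell(j))\,u(\ell(j')),\qquad\psi_i=\frac{(b-|i|)_+}{b^2}.\tag{5}$$

**Channels.** Given a list of filters $T_\ell$ on $X$, choose an odd prime $N'$ larger than the length of the list and of comparable size. Assign distinct elements $t_\ell\in\mathbb F_{N'}$ to the indices. On $Z=\mathbb F_{N'}^4$ put $\lambda_\ell(z)=\sum_{i=0}^3z_it_\ell^i$. For $\ell\ne\ell'$ define

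$$\Pi_\ell F=\mathbb E[F\mid\lambda_\ell]-\mathbb EF,\qquad \Pi_{\ell\ell'}F=\mathbb E[F\mid\lambda_\ell,\lambda_{\ell'}]-\Pi_\ell F-\Pi_{\ell'}F-\mathbb EF.$$

These operators project onto the characters indexed by nonzero multiples of one form, and by combinations of two forms with both coefficients nonzero. Any four of the forms are linearly independent, by the Vandermonde determinant. The projections, indexed by singletons and unordered pairs, are therefore mutually orthogonal. Consequently

$$T^*=\sum_\ell T_\ell\otimes\Pi_\ell\tag{6}$$

is a filter on $X\times Z$, however long the list is.

**Lemma 2 (Transfer to the integers).** *Fix $d$ and $L\ge2$. Let $T$ be a filter on $\Gamma=\prod_{i=1}^d\mathbb Z_{n_i}$. In polynomial time one can construct a set $\Gamma'$ of positive integers of size $O(|\Gamma|)$ each, an $L^d$-to-one map $\pi:\Gamma'\to\Gamma$, a filter $T'$ on $\mathbb Z$, and a list of windows $B\subseteq\Gamma'$ such that:*

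1. *There are at most $(L+1)^d|\Gamma|$ windows, and each point of $\Gamma'$ lies in exactly $|\Gamma|$ of them.*
2. *The map $\pi$ is injective on every window. At least $(L-1)^d|\Gamma|$ windows are full, meaning that $\pi(B)=\Gamma$.*
3. *For $u$ supported on $\Gamma'$, let $u_B$ be $u|_B$ carried to $\Gamma$ by $\pi$ and extended by zero. Then $T'[u]=|\Gamma|^{-1}\sum_BT[u_B]$.*

*Proof.* Work first in $\mathbb Z^d$, with $\Gamma'=\prod_i[0,Ln_i)$ and $\pi$ the quotient map. Define $T'$ by the formula in item 3, summing over all translates $B$ of $\prod_i[0,n_i)$. It is translation-invariant, and its kernel is supported in $\prod_i(-n_i,n_i)$. Each point lies in $|\Gamma|$ translates, so $0\preceq T'\preceq I$. The windows are the nonempty intersections of these translates with $\Gamma'$. The counts follow coordinate by coordinate.

The homomorphism $\iota(x)=\sum_ix_i\prod_{l<i}(2Ln_l)$ is injective on $\prod_i(-Ln_i,Ln_i)$. Push the kernel forward by $\iota$ and the set $\Gamma'$ by $1+\iota$. This preserves the quadratic form on $\Gamma'$. The new symbol is a restriction of the old one, so it lies in $[0,1]$. □

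### A.4 The threshold for stationary histories

*Proof of Theorem 2.* Fix a large integer $b$ and set

$$p=b^2,\quad d=2p+5,\quad L=bd,\quad\mu=pL^d,\quad\eta=\frac1{24\mu^2b}.$$

Take $\delta$ from the hypothesis, and an input graph on a vertex set $V$ with $k=\delta n\ge2$. The displayed parameters are constants, so every object below has polynomial size.

**(1) A consequence of the NO case.** If $g,g':V\to[0,1]$ each have sum at most $\mu k$, then

$$g^\top W^ig'\le6\mu^2\eta k\qquad(i\ge1).\tag{7}$$

Indeed, $g/\mu$ and $W^{i-1}g'/\mu$ have entries in $[0,1]$ and sums at most $k$. Each is dominated by a convex combination of indicators of $k$-sets. It suffices to show that $\mathbf 1_{V_1}^\top W\mathbf 1_{V_1}\le6\eta k$ whenever $V_1$ is a union of two $k$-sets. A random $k$-subset of $V_1$ contains any given pair with probability at least $k(k-1)/(2k(2k-1))\ge1/6$. Averaging the NO condition over these subsets proves the bound.

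**(2) Walks become lines.** Choose a prime $N>\max(n,2p)$ of size $O(n+p)$, identify $V$ with a subset of $\mathbb F$, and take $Y=\mathbb F^2$. The *color* of $(a,a')\in Y$ is $a'-a^2$. For $1\le j\le p$, the color of $(j,x)\in X$ is the color of $x_j$. Let $\Omega$ be the set of such points with color in $V$.

List one line (equation 4) for every walk $v_1,\dots,v_p$, every $y$ in which $y_i$ has color $v_i$ for all $i$, and every $s$. For a random line with a given walk, $\ell(j)$ is uniform among the points of layer $j$ with color $v_j$. By regularity, every point of $\Omega$ lies on the same number $D$ of listed lines. We have $D\ge N\ge b$, because $\ell(j)$ does not depend on $s_j$.

Put $T_\ell=T_{\ell,b}$. For $h:\Omega\to[0,1]$, equation 5 gives

$$Q(h):=\frac1{D|\Omega|}\sum_\ell T_\ell[h\mathbf 1_\ell]=\frac1p\sum_{j,j'}\psi_{j-j'}\,\mathbb E_\ell\,h(\ell(j))h(\ell(j')).$$

In the YES case, let $h$ indicate the colors in $V_0$. For $|j-j'|<b$, a union bound over steps shows that the expectation is at least $(1-b\eta)\delta$. Also $p^{-1}\sum_{j,j'}\psi_{j-j'}\ge1-b/p$. Hence

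$$Q(h)\ge(1-2/b)\delta.\tag{8}$$

In the NO case, we claim that

$$Q(h)\le\frac2b\,\mathbb Eh+6\mu^2\eta\delta\qquad\text{whenever }\mathbb Eh\le L^d\delta.\tag{9}$$

Fix $j\ne j'$, condition on the walk, and write $\ell(j)=(j,x)$ and $\ell(j')=(j',x')$. The pairs $(x_i,x_i')$ are independent across $i$. For $i\in\{j,j'\}$, the two members of the pair are independent. For any other $i$, the coordinate $x_i$ is uniform and independent of $y_i$, and

$$x_i'=\alpha x_i+(1-\alpha)y_i,\qquad\alpha=\frac{j'-i}{j-i}\notin\{0,1\}.$$

For a nontrivial character $\chi$ of $Y$, it follows that

$$\mathbb E[\chi(x_i')\mid x_i]=\chi(\alpha x_i)\,\mathbb E\chi((1-\alpha)y_i).$$

Since $y_i$ is uniform on a parabola, the last factor is zero or a normalized quadratic Gauss sum, of modulus $N^{-1/2}$. Distinct characters $\chi$ give distinct characters $\chi(\alpha\,\cdot)$. Each coordinate's conditional expectation operator thus has norm at most $N^{-1/2}\le1/b$ on mean-zero functions. The same holds for their tensor product.

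Let $g_j(v)$ be the mean of $h$ over color $v$ in layer $j$. Using $h^2\le h$, we obtain

$$\mathbb E\big[h(\ell(j))h(\ell(j'))\mid\text{walk}\big]\le g_j(v_j)g_{j'}(v_{j'})+\frac{g_j(v_j)+g_{j'}(v_{j'})}{2b}.$$

We have $\sum_vg_j(v)\le np\,\mathbb Eh\le\mu k$. By equation 7, the first term averages to at most $6\mu^2\eta\delta$. The second contributes at most $\mathbb Eh/b$ to $Q(h)$, because $\sum_i\psi_i=1$. The terms with $j=j'$ contribute at most $\psi_0\mathbb Eh=\mathbb Eh/b$. This proves equation 9.

**(3) One filter for all lines.** Let $T=T^*$ from equation 6, on $\Gamma=X\times Z$. Define a vector-valued function $w$ with one block for each listed line:

$$w(x,z)=\big(\mathbf 1_\ell(x)\,\xi_\ell(z)\big)_\ell,\qquad\xi_\ell(z)=\mathbf e_{\lambda_\ell(z)}-\mathbf e_{\lambda_\ell(z)+1}.$$

Here the $\mathbf e_i$ are the standard basis vectors indexed by $\mathbb F_{N'}$. We have $\Pi_\ell\xi_\ell=\xi_\ell$, and $\|w(x,z)\|^2=2D$ on $\Omega\times Z$. For $F:\Omega\times Z\to\{0,1\}$ and $h=\mathbb E_zF$, we claim

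$$T[hw]=\|w\|^2Q(h),\qquad T[(F-h)w]\le\frac2D\|Fw\|^2.\tag{10}$$

The equality holds because block $\ell$ of $hw$ lies in the range of $\Pi_\ell$. For the inequality, write $G_x=F(x,\cdot)-h(x)$. Since $T_{\ell'}\preceq I$,

$$T[(F-h)w]\le\sum_x\sum_{\ell\ni x}\sum_{\ell'}\|\Pi_{\ell'}(G_x\xi_\ell)\|^2.$$

If $\ell'=\ell$, conditioning on $\lambda_\ell$ bounds the summand by $2\|\Pi_\ell G_x\|^2$. Otherwise, conditioning on both forms replaces $G_x$ by $(\Pi_\ell+\Pi_{\ell'}+\Pi_{\ell\ell'})G_x$. The operator $\Pi_{\ell'}$ annihilates $\xi_\ell\Pi_\ell G_x$, which depends only on $\lambda_\ell$. It also annihilates $\xi_\ell\Pi_{\ell'}G_x$, because $\mathbb E\xi_\ell=0$. The summand is therefore at most $2\|\Pi_{\ell\ell'}G_x\|^2$.

Each unordered pair occurs at most twice. By orthogonality, the total is at most $4\|F\|^2=(2/D)\|Fw\|^2$, proving equation 10.

In the NO case, equations 9 and 10 and the inequality $T[u+u']\le2T[u]+2T[u']$ give

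$$T[Fw]\le\frac8b\|Fw\|^2+12\mu^2\eta\delta\|w\|^2\qquad\text{whenever }\mathbb EF\le L^d\delta.\tag{11}$$

**(4) Passage to the integers.** The group $\Gamma$ has $d$ cyclic factors. Apply Lemma 2, and call the points of $\mathcal A=\pi^{-1}(\Omega\times Z)$ *sites*. Put $w_t=w(\pi t)$ at sites and $w_t=0$ elsewhere. Let $m=\delta|\mathcal A|$, an integer because $n$ divides $|\Omega|$. For a set $R$ of $m$ sites, let $u^R_t=\mathbf 1_R(t)w_t$. Then

$$\|u^R\|^2=2Dm=\delta L^d\|w\|^2.$$

In the YES case, choose the sites with color in $V_0$. Summing over full windows and using equations 8 and 10 gives

$$T'[u^R]\ge(1-1/L)^d(1-2/b)\|u^R\|^2\ge(1-3/b)\|u^R\|^2.\tag{12}$$

In the NO case, every window contains at most $m=\delta L^d|\Omega||Z|$ points of $R$, so equation 11 applies to it. Since $(1+1/L)^d\le2$, every set $R$ of $m$ sites satisfies

$$T'[u^R]\le(8/b+24\mu^2\eta)\|u^R\|^2=(9/b)\|u^R\|^2.\tag{13}$$

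**(5) The coarsening instance.** Let $n'=\max\mathcal A$, and choose an integer $\Theta$ with $\Theta^2\ge8\kappa Dm$. Set

$$H=2n',\qquad K=n'+|\mathcal A|-m,\qquad f(\theta)=\kappa-(\kappa-1)\widehat{T'}(2\theta).$$

Give $C$ the columns $C_{2t-1}=(\Theta t,w_t)$ and $C_{2t}=(\Theta t,-w_t)$. We have $1\le f\le\kappa$, and lags of different parity are uncorrelated.

Suppose a partition separates consecutive pairs and leaves exactly the site pairs in $R$ unsplit. Its residual $U$ is $u^R$ on the odd lags and $-u^R$ on the even lags. Hence

$$\|U\|^2=4Dm,\qquad\int\widehat{T'}(2\theta)\|\widehat U\|^2=2T'[u^R].$$

In the YES case, leave the non-site pairs unsplit as well. This uses $K$ bands. Equations 2 and 12 give

$$J^\star\le(1+3\kappa/b)\,4Dm.$$

In the NO case, a band meeting two pairs forces $J\ge\Theta^2/2\ge4\kappa Dm$. Any other $K$-band partition leaves at least $m$ site pairs unsplit. Add boundaries until exactly $m$ remain. Convexity gives $1/f\le1/\kappa+\widehat{T'}(2\theta)$, so equations 2 and 13 yield

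$$J^\star\ge\frac{4Dm}{1/\kappa+9/b}.$$

The ratio of the two bounds tends to $\kappa$ as $b\to\infty$. □

*Proof of Remark 1.* For a scalar task, apply step (5) directly to the vertices, with $w_t=1$, $m=k$, and $\Sigma=(\kappa I-(\kappa-1)W^2)\otimes I_2$. Use the loadings $\Theta t\pm1$. The quantity $\mathbf 1_R^\top W^2\mathbf 1_R/k$ is at least $1-2\eta$ for the YES set. By equation 7 with $\mu=1$, it is at most $6\eta$ in the NO case. Equation 2 holds by the same proof with the quadratic forms of $\Sigma$ and $\Sigma^{-1}$. The gap tends to $\kappa$ as $\eta\to0$.

For forecasting at several leads, take $\Lambda>H+\deg f$ and multiply $f$ by $1+2\tau\sum_{i,t}C_{it}\cos((i\Lambda+t)\theta)$. This leaves $\Sigma$ unchanged and makes $\operatorname{Cov}(x_{i\Lambda},x_{-t})=\tau(C\Sigma)_{it}$. The linear predictor of $(x_{i\Lambda})_{i\le S}$ is therefore $\tau Cq$. Starting from a slightly smaller $\kappa$, taking $\tau$ small, and rescaling keeps the density in $[1,\kappa]$. □

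### A.5 One-step forecasting

We first prove hardness for a Boolean problem on filters. Given a set of sites, some of which are *pinned*, call a function *admissible* if it is $\pm1$ on sites, $1$ on pinned sites, and zero elsewhere.

**Proposition 2 (Boolean Toeplitz minimization).** *There is an absolute $c_0\in(0,1)$ such that the following is NP-hard for every $\gamma\in(0,c_0)$. The input is a filter $T$ on $\mathbb Z$ and a nonempty set of sites $\mathcal A\subseteq\{1,\dots,n\}$, some pinned, with $n$ in unary. Distinguish whether some admissible $u$ has $T[u]\le\gamma|\mathcal A|$, or every admissible $u$ has $T[u]\ge c_0|\mathcal A|$.*

*Proof.* We use the following theorem (Feige, 1998). Consider formulas with three distinct variables per clause and exactly five clauses per variable. For an absolute $\gamma_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

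We also use a rounding fact. If a $\pm1$-valued function has mean $\bar h$, its mean squared distance from its majority value is

$$2(1-|\bar h|)\le2(1-\bar h^2),\tag{14}$$

which is twice its variance.

**(1) Equations.** Represent truth by $+1$. Replace each of the $m$ clauses, with literals $l_1,l_2,l_3$, by

$$l_1+l_2+l_3+a+a'-o=0.$$

Here $a,a',o$ are new $\pm1$ variables for that clause, and $o$ is pinned. The equation is solvable in $a,a'$ exactly when the clause holds. The set $V$ of all variables has size at most $4m$.

Each clause shares variables with at most 12 others, so the equations split into 13 classes of variable-disjoint equations. As a 14th class, add $v-v=0$ for each $v\in V$.

**(2) Tests.** Let $p$ be a large constant multiple of 6. Take $Y=\mathbb F\supseteq V$, and give $(j,x)$ the color $x_j$. Let $\Omega$ consist of the points in layers $1,\dots,p$ with color in $V$. Pin the points whose color is pinned. A *fiber* is one color in one layer, and has $N^{p-1}$ points.

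For an equation with $b\in\{2,6\}$ terms, extend its variables and signs periodically to $v_1,\dots,v_p$ and $\sigma_1,\dots,\sigma_p$. Take the lines with $y=(v_1,\dots,v_p)$ and $\sum_is_i=0$. For each $j$, their $j$th points cover the fiber of $v_j$ exactly once. Thus the lines in each class are disjoint.

A *test* consists of a subset of $\Omega$, a sign function $\sigma_\ell$ on it (zero elsewhere), and a filter $T_\ell$. Each line gives a test with $\sigma_\ell(\ell(j))=\sigma_j$ and $T_\ell=T_{\ell,b}$. A 15th class has one test for each layer $j$ of $\Omega$. Its signs are $+1$, and its filter is the identity minus averaging over the subgroup $\{(0,x):x_j=0\}$. This test measures squared deviation from the fiber means. Put

$$\mathcal E(h)=\sum_\ell T_\ell[\sigma_\ell h]\le15\|h\|^2.$$

In the satisfiable case, assign values by color. The layer tests vanish. On each line, only the at most ten averages that overhang its ends can be nonzero. Hence $\mathcal E(h)\le140|\Omega|/p$.

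In the other case, let $h$ be admissible, and let $h'$ be its majority value on each fiber. Equation 14 gives $\|h-h'\|^2\le2\mathcal E(h)$, so

$$\mathcal E(h')\le(1+\sqrt{30})^2\,\mathcal E(h).$$

The function $h'$ gives one assignment per layer. Divide the layers into groups of six. The first assignment in a group violates at least $\gamma_0m$ clause equations. For each such equation, one of two things happens.

- One of its variables changes between consecutive layers of the group. This contributes $N^{p-1}$ through the lines of $v-v=0$, and at most five clauses share that contribution.
- None changes. Then each of its $N^{p-1}$ lines contributes at least $(2/6)^2$ within the group.

Therefore $\mathcal E(h')\ge(p/6)\gamma_0mN^{p-1}/9\ge\gamma_0|\Omega|/216$. It follows that $\mathcal E(h)\ge c_1|\Omega|$ for an absolute $c_1>0$.

**(3) A scalar encoding.** Give every test a channel, and form $T^*$ by equation 6. Fix $\xi:\mathbb F_{N'}\to\{\pm1\}$ with mean $1/N'$. For $i\le15$, put

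$$\rho_i(x,z)=\sigma_\ell(x)\,\xi(\lambda_\ell(z))$$

if $x$ belongs to a test $\ell$ of class $i$, and put $\rho_i(x,z)=1$ otherwise.

In $\Gamma=X\times Z\times\{\pm1\}^{15}$, take as sites the graph of $\rho$ over $\Omega\times Z$. For $F$ on $\Omega\times Z$, let $F^\uparrow$ be the corresponding function on this graph.

Define a filter $T$ using the characters of the last factor. It acts as $I-\mathbb E_z$ on the trivial character, as $T^*$ on each of the 15 coordinate characters, and as zero on the rest. Then

$$T[F^\uparrow]=2^{-15}\Big(\|F-\mathbb E_zF\|^2+\sum_{i=1}^{15}T^*[\rho_iF]\Big).$$

If $F=h$ does not depend on $z$, orthogonality of the channels gives

$$T[h^\uparrow]=2^{-15}\big(1-(N')^{-2}\big)|Z|\,\mathcal E(h).$$

For an admissible $F$, let $h$ be its majority value over $z$. Equation 14 gives $\|F-h\|^2\le2^{16}T[F^\uparrow]$, and hence $T[h^\uparrow]\le257^2\,T[F^\uparrow]$.

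The minimum over admissible functions is thus $O(1/p)|\Omega||Z|$ in the satisfiable case. In the other case it is at least $c_2|\Omega||Z|$, for an absolute $c_2\in(0,1)$.

**(4) Passage to the integers.** Apply Lemma 2 with $d=p+20$ and $L=pd$, and pull back the sites and pins. There are $|\mathcal A|=L^d|\Omega||Z|$ sites.

In the unsatisfiable case, the full windows give $T'[u]\ge(1-1/p)c_2|\mathcal A|$. In the satisfiable case, pull back the good function. Only $O(1/p)L^d|\Gamma|$ windows are not full, and each has $T[u_B]\le|\Omega||Z|$. Thus $T'[u]=O(1/p)|\mathcal A|$. Take $c_0=c_2/2$ and $p$ large. □

The next lemma is an effective form of the classical spectral factorization through $\log f$.

**Lemma 3 (Autoregressive approximation).** *Fix rational $\kappa>1$ and $\gamma>0$. Given a rational cosine polynomial $f_0$ with $1\le f_0\le\kappa$, one can compute in polynomial time positive rationals $\sigma^2,\tau_0$ and a rational polynomial $a_0$ with $a_0(0)=1$ such that the following holds. Every polynomial $a$ within $\tau_0$ of $a_0$ in coefficient $\ell_1$ norm has no zero in the closed unit disc, and*

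$$f_0(\theta)\le\sigma^2|a(e^{\mathrm i\theta})|^{-2}\le(1+\gamma)f_0(\theta).$$

*Proof.* Let $\gamma'>0$ be a small rational constant. Truncate $\log(f_0/\kappa)=-\sum_{i\ge1}(1-f_0/\kappa)^i/i$ after a constant number of terms, with uniform error at most $\gamma'$. Write the result as $g_0+2\operatorname{Re}g(e^{\mathrm i\theta})$, where $g$ is a rational polynomial and $g(0)=0$.

The coefficients of $g$ are bounded by a constant, so $|g|\le\Delta$ on the disc for an integer $\Delta=O(1+\deg f_0)$. Truncate the exponential series of $e^{-g}$ after $O(\Delta+\log(1/\gamma'))$ terms to obtain $a_0$, with error at most $\gamma'3^{-\Delta}$ on the disc. Put $\tau_0=\gamma'3^{-\Delta}$.

Every permitted $a$ satisfies $|ae^g-1|\le2\gamma'$ on the disc. It has no zero there, and $\kappa e^{g_0}|a|^{-2}=(1+O(\gamma'))f_0$ on the circle. Choose a rational $\sigma^2$ slightly larger than $\kappa e^{g_0}$. All degrees and bit lengths are polynomial. □

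*Proof of Theorem 3.* Take an instance of Proposition 2 with a small rational $\gamma$. Translate the sites, enlarging $n$, so that all exceed the radius of the kernel of $T$. Call the unpinned sites *free*, and let $\nu$ be their number. Put

$$\kappa'=\frac{1+\kappa}2,\qquad\Lambda=1+\lceil\kappa n/\gamma\rceil^2,\qquad f_0(\theta)=1+(\kappa'-1)\widehat T(\Lambda\theta).$$

**(1) A staircase.** Let $\beta_t$ be twice the number of free sites that are at most $t$. For $0\le t\le n$, set $w_i=\beta_t$ on the *plateau* $\Lambda t<i<\Lambda(t+1)$. For $1\le t\le n$, set

$$w_{\Lambda t}=\begin{cases}\beta_t-1&t\text{ free},\\ \beta_t+1&t\text{ pinned},\\ \beta_t&t\notin\mathcal A.\end{cases}$$

A free site can join the plateau on either side, leaving residual $+1$ or $-1$. For every admissible $u$, some step function with $\nu+1$ pieces therefore leaves residual $u_t$ at $\Lambda t$ and zero elsewhere.

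**(2) The autoregression.** Apply Lemma 3 to $f_0$. Write $a_0(z)=1-\sum_{i=1}^{H_0}\alpha_iz^i$ with $H_0=\deg a_0$, and let $C=(\alpha,\tau w)$ be the concatenation.

Suppose $\alpha$ has $K_0$ maximal constant runs, and set $K=K_0+\nu+1$. Since $\alpha_{H_0}\ne0=w_1$, every run is followed in $C$ by a jump of size at least some $\omega>0$ independent of $\tau$. If $H_0=0$, take $K_0=0$ and $\omega=1$. Choose a rational $\tau>0$ of polynomial bit length with

$$\tau\|w\|_1\le\tau_0,\qquad\kappa\tau^2n<\omega^2/2.$$

The autoregression with coefficients $C$ and innovation variance $\sigma^2$ is stable. For small $\gamma$, its density satisfies $1\le f_0\le f\le(1+\gamma)f_0\le\kappa$. Its covariance is rational and is computable from the Yule–Walker equations.

**(3) Completeness.** Give each run of $\alpha$ one band, and use step (1) on the staircase. If $T[u]\le\gamma|\mathcal A|$, Lemma 1 gives

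$$J^\star\le(1+\gamma)(1+\kappa\gamma)\,\tau^2|\mathcal A|.\tag{15}$$

**(4) Soundness.** Suppose every admissible $u$ has $T[u]\ge c_0|\mathcal A|$. We show that every partition satisfies

$$J(\mathcal P)\ge(1-\gamma)^2\big(1+c_0(\kappa'-1)\big)\,\tau^2|\mathcal A|.\tag{16}$$

We may assume $J(\mathcal P)\le\kappa\tau^2n$. Let $A$ attain the minimum in Lemma 1, and put $r=(C-A)/\tau$. Then $\|r\|^2\le\kappa n$. A band containing a jump of size $\omega$ would cost at least $\omega^2/2$. Hence there is a boundary after each run of $\alpha$, and at most $\nu+1$ bands cover the staircase.

On each plateau, mark a lag at which $|r|\le\zeta:=\sqrt{\kappa n/(\Lambda-1)}<1$. Across a free site the plateau level rises by $2$, so $A$ must jump between the two marked lags. This uses all $\nu$ available boundaries. At each staircase position $\Lambda t$, the value of $A$ therefore equals its value at one of the two neighboring marks. Consequently there is an admissible $u$ with

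$$|r_{H_0+\Lambda t}-u_t|\le\zeta\qquad(1\le t\le n).$$

The form $E_{f_0}$ splits over residue classes modulo $\Lambda$, and on each class it is the form of $I+(\kappa'-1)T$. Keep only the class $H_0+\Lambda\mathbb Z$. There $r=r^-+u+e$, where $r^-$ is supported on $t\le0$ and $\|e\|\le\zeta\sqrt n$. By the initial translation, $r^-$ and $u$ are orthogonal for this form. The triangle inequality gives

$$\frac{\sqrt{J(\mathcal P)}}\tau\ge\sqrt{|\mathcal A|+(\kappa'-1)T[u]}-\zeta\sqrt{\kappa n}.$$

Since $\zeta\sqrt{\kappa n}\le\gamma$, equation 16 follows.

As $\gamma\to0$, the ratio of the bounds in equations 16 and 15 tends to $1+c_0(\kappa-1)/2$. The theorem holds with $c=c_0/3$. □

## B RELATED WORK AND POSITIONING

**Temporal coarsening.** The risk, the surrogate, and the refinement rule are taken from Anonymous (2027). That paper identifies the surrogate with a block-truncated risk, shows that its error can have either sign, and measures failures of ranking. It gives no worst-case approximation ratio or computational lower bound. Proposition 1 is a routine comparison of norms. The contributions here are the matching example and the hardness results.

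**Sparse regression and conditioning.** Natarajan (1995) and Foster et al. (2015) prove hardness for general sparse regression, without relating it to the condition number. The closest work is Lin et al. (2026). Under a randomized form of the Small-Set Expansion Hypothesis, they rule out matching the best $k$-sparse error, to additive accuracy, with $O(k\kappa^{1-\gamma})$ variables, where $\kappa$ is a restricted condition number. Their matrix is a regularized graph Laplacian. Chan et al. (2016) use small-set expansion for sparse PCA.

The idea that a nonexpanding set supplies an extremal sparse vector comes from this line of work, and a subsampling argument like that for equation 7 appears in Lin et al. (2026). Theorem 2 concerns the error ratio at a fixed budget, identifies its exact value under the hypothesis, and allows only Toeplitz covariances.

**Translation-invariant instances.** Codenotti et al. (1998) prove hardness of clique and coloring on circulant graphs by embedding arbitrary graphs. Those problems impose no bound on the symbol, which is the main constraint here. We know of no earlier reduction that preserves the full condition-number gap with a bounded Toeplitz symbol. Our construction uses several standard ingredients: polynomial sample spaces with limited independence (Joffe, 1974), the Hoeffding decomposition, quadratic Gauss sums, tensorization of maximal correlation (Witsenhausen, 1975), and Fejér averaging.
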